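# Posterior Sampling in Categorized Bandits: Exact Regret and an Optimal Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murphy sampling is Thompson sampling conditioned on a known structure. Jedor, Louëdec and Perchet proposed it for bandits whose arms form ordered categories. They conjectured that it is asymptotically optimal and that it carries over to other structures. We settle the optimality conjecture by computing the regret exactly. It holds at almost every instance under group-sparse dominance. It fails under strong dominance, by a factor that can be linear in the size of the categories, and no exchangeable prior repairs it. It fails by an unbounded factor under first-order dominance. The common cause is that posterior sampling tracks an equilibrium between the arms, which need not be the cheapest allocation. We then show that a simple urn rule removes the loss. The resulting algorithm attains the Graves–Lai constant for every structure invariant under shifts or scalings, using one Gaussian vector and one feasibility query per round and no optimization.

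## 1 Introduction

In a stochastic bandit, an agent repeatedly pulls one of several arms and is compared with an oracle that always pulls the best one. Thompson sampling draws the mean rewards from their posterior and pulls the best arm of the draw. With unrelated arms it is asymptotically optimal [1, 13].

Arms are often related, however. Motivated by product catalogues, Jedor, Louëdec and Perchet [11] introduced *categorized bandits*, in which one of $M$ categories of $K$ arms dominates the others. They showed that dominance can reduce the number of terms in the regret lower bound from order $MK$ to order $M+K$. The natural way to use such information is to condition the posterior on it. This algorithm, Murphy sampling (MS), was very competitive in their experiments. They left its regret open and conjectured that it is optimal.

**Our results.** We first prove a general theorem. At any interior point of a structure, MS has logarithmic expected regret. For shift-invariant structures with dense interior, its pull counts obey equilibrium conditions. We then determine their limits.

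- Under group-sparse dominance, MS is optimal.
- Under strong dominance, the limit is the fixed point of a race between exponential variables. It is suboptimal unless every dominated category has equal means, and the loss can exceed a factor $(K+1)/3$. No exchangeable prior of full support avoids a loss.
- Under first-order dominance with two categories, the limit is the unique equilibrium of an assignment problem. For $K=2$ it equals the expression stated as a lower bound in [11, Theorem 3.3]. We show that the true lower bound can be smaller by an arbitrary factor.

Finally, we change how the posterior sample is used. When the sample contradicts the empirical leader, we pull each arm with probability proportional to its *squared standardized perturbation divided by its empirical gap*. This attains the optimal constant for all three dominances and all $M,K$. It also does so for unimodal, Lipschitz, linear, sparse and low-rank structures.

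**Related works.** MS originates in pure exploration [12]. Gopalan et al. [7] bound the regret of structured Thompson sampling from above for finitely supported priors, and leave continuous priors open. Their picture of arms being eliminated by accumulated information is the precursor of our Theorem 4.1. Wang [18] proves almost sure bounds for a profile-likelihood variant, sharp for unstructured and unimodal bandits. Han [9] describes the pull counts for independent arms. For strong dominance, Carlsson et al. [2] give non-matching bounds for a different, two-level sampler.

Lattimore and Szepesvári [15] explain that Thompson sampling is suboptimal in linear bandits because it neglects informative arms that cannot be best. The failure under strong dominance is different. There, all arms of a category are equally plausible on the exponential scale, and the regret constant is decided by the subexponential factors of the posterior.

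The Graves–Lai constant [8] is known to be attainable under regularity conditions. One can solve the allocation program [3, 5], or run a saddle-point learner with weighted projections onto the alternatives [4]; the latter paper includes a categorized example. Our algorithm needs neither. Its urn rule is a regret counterpart of the information-directed selection of Qin and You [16] for pure exploration. Our proofs also borrow the inverse-probability argument of [1], posterior exponents as in [17], and the relative-entropy Lyapunov function of replicator dynamics [10].

## 2 Model

There are $n$ arms, and arm $a$ returns independent $\mathcal N(\mu_a,1)$ rewards. The vector $\mu$ belongs to a known Borel set $\mathcal M\subset\mathbb R^n$, each of whose elements has a unique best arm. We write $*$ for the best arm of $\mu$ and $\Delta_a=\mu_*-\mu_a$ for the gaps. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$.

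All algorithms begin by pulling each arm once. Before round $t$, the history is $\mathcal F_t$, and arm $a$ has $N_a(t)$ pulls and empirical mean $\hat\mu_a(t)$. The arm pulled is $A_t$, and the regret is $R_T=\sum_{t\le T}\Delta_{A_t}$.

**Relations of dominance.** In a categorized bandit, $n=MK$ with $M,K\ge2$, and arm $k$ of category $m$ has mean $\mu^m_k$.

**Definition 1** ([11]). A category $\mathcal A$ dominates a category $\mathcal B$

- *group-sparsely* if $\min\mathcal A\ge0\ge\max\mathcal B$;
- *strongly* if $\min\mathcal A\ge\max\mathcal B$;
- *at first order* if, for every $k$, the $k$-th largest mean of $\mathcal A$ is at least that of $\mathcal B$.

Let $\mathcal M_s,\mathcal M_0,\mathcal M_1$ be the corresponding sets of vectors with a unique best arm in which one category dominates all the others. That category contains the best arm. For the analysis, we label the true instance so that category 1 dominates and $\mu^m_1\ge\dots\ge\mu^m_K$.

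An instance is *strict* if it is interior to $\mathcal M$. For the three classes, this means that the dominance inequalities are strict, which holds almost everywhere.

## 3 Lower bounds

For $x\ge0$ indexed by the suboptimal arms, put $\|v\|_x^2=\sum_{a\ne *}x_av_a^2$. For $a\neq *$, let $\Lambda_a$ be the set of $\lambda\in\mathcal M$ with $\lambda_*=\mu_*$ and best arm $a$, and let $\Lambda=\bigcup_a\Lambda_a$. Define
$$I_a(x)=\inf_{\lambda\in\Lambda_a}\tfrac12\|\lambda-\mu\|_x^2,\qquad I(x)=\min_{a\neq *}I_a(x).$$
An algorithm is *consistent* if $\mathbb E R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance. By [8], it then satisfies
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge c_\mu:=\min\{\langle\Delta,x\rangle:\ I_a(x)\ge1\text{ for all }a\ne *\}.\tag{1}$$
All proofs are in the Appendix.

**Lemma 1.** In the three classes, $2I_{(1,k)}(x)=x^1_k\Delta_{1,k}^2$. Under strong dominance, $2I_{(m,j)}(x)=\sum_kx^m_k\Delta_{m,k}^2$ for $m\geq2$. Under first-order dominance with $M=2$,
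$$2I_{(2,j)}(x)=x^2_j\Delta_{2,j}^2+\min_\sigma\sum_{i=2}^K\frac{x^1_i\,x^2_{\sigma(i)}}{x^1_i+x^2_{\sigma(i)}}\big(\mu^1_i-\mu^2_{\sigma(i)}\big)_+^2 .\tag{2}$$
Here superscripts on $x$ denote categories, $\sigma$ ranges over the bijections $\{2,\dots,K\}\to[K]\setminus\{j\}$, and $0/0=0$.

**Group-sparse dominance.** Here $c_\mu=c_{\rm in}:=\sum_{k\ge2}2/\Delta_{1,k}$, the cost of learning inside the best category [11].

**Strong dominance.** Here $c_\mu=c_{\rm in}+\sum_{m\ge2}2/\Delta_{m,K}$, so only the worst arm of a dominated category should be explored [11]. A posterior sampler that ignores labels cannot do this.

**Theorem 3.1.** Let $\Pi$ be any probability on $\mathcal M_0$ that is invariant under permutations inside each category. If Thompson sampling with prior $\Pi$ is consistent, then at every $\mu\in\mathcal M_0$ in the support of $\Pi$,
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge c_{\rm in}+\sum_{m\ge2}\frac{2\sum_k\Delta_{m,k}}{\sum_k\Delta_{m,k}^2}.$$

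The prior may be singular or correlated. The bound exceeds $c_\mu$ as soon as one dominated category has two different means. For a category with gaps $(K^{-1/2},\dots,K^{-1/2},1)$, the loss is a factor of at least $\sqrt K/2$.

**First-order dominance.** Let $M=K=2$ and $\mu^1_1>\mu^2_1>\mu^1_2>\mu^2_2$. Theorem 3.3 of [11] identifies $c_\mu$ with
$$\tilde c_\mu=\frac2{\Delta_{1,2}}+\frac2{\Delta_{2,2}}+\frac2{\Delta_{2,1}}\Big(1-\frac{(\Delta_{2,2}-\Delta_{1,2})^2}{\Delta_{1,2}^2+\Delta_{2,2}^2}\Big).$$
Its proof takes all three constraints of (1) to be tight at the optimum. This requires a condition.

**Proposition 3.2.** We have $c_\mu\le\tilde c_\mu$, with equality if and only if
$$\Delta_{2,1}\ge\frac{\Delta_{2,2}^3(\Delta_{2,2}-\Delta_{1,2})^2}{(\Delta_{1,2}^2+\Delta_{2,2}^2)^2}.\tag{3}$$
The ratio $\tilde c_\mu/c_\mu$ is unbounded.

## 4 Algorithms and upper bounds

### 4.1 Bayesian principle

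Let $f(\theta)=\prod_af_a(\theta_a)$, where each $f_a$ is positive, bounded and continuous. This covers flat and Gaussian priors.

> **Algorithm 1: Murphy sampling.** In round $t$, draw $\theta$ from the law $\Pi_t$ with density proportional to
> $$\mathbf 1\{\theta\in\mathcal M\}\,f(\theta)\exp\Big(-\tfrac12\sum_aN_a(\theta_a-\hat\mu_a)^2\Big),$$
> and pull the best arm of $\theta$.

**Theorem 4.1.** Let $\mu$ be a strict instance of any structure $\mathcal M$, and let $a\ne *$. Under MS:

1. The variables $N_a(T)/\log T$ are uniformly integrable, and their limsup is almost surely at most $2/\Delta_a^2$.
2. Suppose that $\mathcal M$ is invariant under adding a constant to all means, and that its interior is dense in it. Then almost surely $\liminf_t I_a(N(t))/\log t\ge1$, and $I_a(N(t))/\log t\to1$ along the rounds in which $a$ is pulled.

Both $\mathcal M_0$ and $\mathcal M_1$ satisfy the hypotheses of the second part. If $N(t)/\log t\to x$, that part gives
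$$I_a(x)\ge1\text{ for all }a\ne *,\qquad I_a(x)=1\text{ whenever }x_a>0.\tag{4}$$
So each arm is pulled until its own claim to be best is refuted. It receives no credit for refuting the claims of other arms, whereas (1) does give this credit.

**Group-sparse dominance.** The distinction has no effect in this case.

**Theorem 4.2.** At every strict instance of $\mathcal M_s$, MS satisfies $\mathbb ER_T/\log T\to c_\mu$.

**Strong dominance.** By Lemma 1, all arms of a dominated category have the same function $I_a$, so (4) does not say how they share the pulls. When this category wins the draw, all its sampled means lie just above $\mu_*$. Their overshoots are nearly exponential, and the largest one decides the arm.

**Theorem 4.3.** Let $\mu$ be a strict instance of $\mathcal M_0$, and let $E_1,\dots,E_K$ be independent standard exponential variables. For each $m\ge2$ there is a unique positive probability vector $w^m$ such that
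$$w^m_k=\mathbb P\Big(k=\arg\max_l\frac{E_l}{w^m_l\Delta_{m,l}}\Big),\qquad k\in[K].\tag{5}$$
Under MS, almost surely and in $L^1$,
$$\frac{R_T}{\log T}\longrightarrow c_{\rm in}+\sum_{m\ge2}\frac{2\sum_kw^m_k\Delta_{m,k}}{\sum_kw^m_k\Delta_{m,k}^2}.$$

**Corollary 4.4.** This limit equals $c_\mu$ if and only if the means inside each dominated category are equal. It is always at most $Kc_\mu$. For every $K$, it exceeds $\frac{K+1}3c_\mu$ on some instances with $M$ large. For $K=2$, category $m$ contributes
$$\frac{2}{\Delta_{m,1}-\sqrt{\Delta_{m,1}\Delta_{m,2}}+\Delta_{m,2}}.$$

Thus MS can lose a factor of order $K$, the very factor that the categories were meant to save.

**First-order dominance.** With two categories, the equilibrium is unique and MS converges to it.

**Theorem 4.5.** Let $M=2$ and let $\mu$ be a strict instance of $\mathcal M_1$. The equations $I_a(x)=1$, $a\ne *$, given by Lemma 1, have a unique solution $x\geq 0$. Under MS, $R_T/\log T\to\langle\Delta,x\rangle$ almost surely and in $L^1$.

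In the setting of Proposition 3.2 this limit is $\tilde c_\mu$. Hence MS is optimal there exactly when (3) holds, and its loss is unbounded with only four arms.

### 4.2 Urn principle

We keep a posterior sample to decide when to explore, but change which arm is explored. We also replace conditioning by a single test, so that no rejection loop is needed.

> **Algorithm 2: Pólya–Murphy sampling.** Set $j=0$. In each round:
>
> 1. Let $L=\arg\max_a\hat\mu_a$. Set $Z_L=0$, draw independent $Z_a\sim\mathcal N(0,1)$ for $a\ne L$, and put $\theta_a=\hat\mu_a+Z_a/\sqrt{N_a}$.
> 2. Raise an *alarm* if some $\lambda\in\mathcal M$ whose best arm is not $L$ satisfies $|\lambda_a-\theta_a|<2N_a^{-1/4}$ for all $a$.
> 3. If there is no alarm, pull $L$.
> 4. Otherwise increase $j$ by one. If $j$ is a perfect square, pull a least pulled arm. If not, pull $a\ne L$ with probability proportional to $Z_a^2/(\hat\mu_L-\hat\mu_a)$.

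Under strong dominance, an alarm caused by category $m$ has $Z_a^2\approx N_a\Delta_a^2$ on that category. The weights are then about $N_a\Delta_a$. This is a Pólya urn in which the worst arm reproduces fastest, as (1) requires. The same rule works far beyond categories.

Let $I^\varepsilon$ be defined like $I$, with the constraint $\lambda_*=\mu_*$ relaxed to $|\lambda_*-\mu_*|\le\varepsilon$. Call $\mu$ *regular* if $I^\varepsilon(x)\to I(x)$ as $\varepsilon\to0$, for every $x\ge0$.

If $\mathcal M$ is shift-invariant, every instance is regular: shift $\lambda$ by $\mu_*-\lambda_*$. If $\mathcal M$ is invariant under positive scalings, every instance with $\mu_*\ne0$ is regular: multiply $\lambda$ by $\mu_*/\lambda_*$.

**Theorem 4.6.** For every structure $\mathcal M$ and every regular $\mu\in\mathcal M$, Algorithm 2 satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c_\mu\quad\text{almost surely},\qquad\limsup_{T\to\infty}\frac{\mathbb ER_T}{\log T}\le c_\mu .$$

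The set $\mathcal M$ need not be convex, bounded or of full dimension, and the optimizer of (1) need not be unique. In particular, $\mathbb ER_T/\log T\to c_\mu$ at *every* instance of $\mathcal M_s$, $\mathcal M_0$ and $\mathcal M_1$, strict or not.

For these classes, step 2 costs $O(MK\log K)$. Category $m$ can dominate inside the box exactly when its upper endpoints strictly dominate the lower endpoints of the other categories. If $m$ contains $L$, first cap the upper endpoint of $L$ at the largest other upper endpoint in $m$, and check that its interval remains nonempty. It suffices to sort each category and keep, for each rank, the two largest lower endpoints.

## 5 Examples

The following values come from the formulas above, not from simulations.

**Strong dominance.** A dominated category with gaps $(1/4,1)$ contributes the following multiples of $\log T$.

| Algorithm | Contribution |
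|---|---|
| Thompson sampling without structure | $10$ |
| MS | $8/3$ |
| Any prior covered by Theorem 3.1 | at least $40/17$ |
| Algorithm 2, and the lower bound | $2$ |

**First-order dominance.** Take the categories $(2,1)$ and $(2-\delta,0)$, with $0<\delta<1$. The constant of MS is $3+8/(5\delta)$. That of Algorithm 2 is at most $12$ for every $\delta$. Comparing the two *worst* arms already reveals which category dominates, yet MS pays to separate the two best arms.

## 6 Conclusion

Conditioning Thompson sampling on a structure leads to an equilibrium that can be far from optimal. The same kind of sample, fed to an urn, yields the optimal constant.

Three questions remain. Under first-order dominance with $M\ge3$, Theorem 4.1 applies, but we have not shown that the regret of MS has a limiting constant. Our analysis of MS does not cover boundary instances. Finally, our results are asymptotic, and finite-time bounds for Algorithm 2 are open.

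## Appendix

We realize the rewards as independent sequences, one per arm. Let $S_{a,s}$ be the sum of the first $s$ centered rewards of arm $a$. We use two standard facts [19, Chapter 12].

- *Lévy's lemma.* Consider adapted events with conditional probabilities $p_t$. Almost surely, finitely many occur if $\sum p_t<\infty$. Otherwise their number up to $t$ is asymptotic to $\sum_{s\le t}p_s$.
- *Martingale strong law.* A square-integrable martingale converges where its predictable variation is finite, and is negligible compared with that variation elsewhere.

The functions $I_a,I,I^\varepsilon$ are nondecreasing and positively homogeneous. When finite, they are continuous. Indeed, they are upper semicontinuous as infima of linear functions. Lower semicontinuity follows because $x'\to x$ implies $x'\ge(1-\eta)x$ eventually, for each $\eta>0$.

## A Proofs of lower bounds

### A.1 Proof of Lemma 1

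Any alternative with best arm $a$ has $\lambda_a>\mu_*$. If $a$ is in category 1, raising it alone preserves dominance. Under strong dominance, an alternative whose best arm is in category $m\geq2$ has all of that category at or above $\mu_*$. Conversely, it suffices to raise this category just above $\mu_*$. This gives the first two formulas.

For (2), take $\lambda\in\Lambda_{(2,j)}$ and truncate its coordinates at $\mu_*$. This does not increase $\|\lambda-\mu\|_x$, and it preserves the inequalities between sorted means. Arms $*$ and $(2,j)$ are now at the top of their categories. So the other arms can be matched with $\lambda^2_{\sigma(i)}\ge\lambda^1_i$.

The least cost of one such inequality is the corresponding term of (2). It is attained by moving an inverted pair to its weighted average. Conversely, making these moves and raising $(2,j)$ just above $\mu_*$ gives an element of $\Lambda_{(2,j)}$. ∎

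### A.2 Strong dominance: proof of Theorem 3.1

We first recall the change of measure of [14].

**Lemma 2.** If an algorithm has subpolynomial expected regret at $\mu$ and at $\lambda\in\Lambda$, then for every $\varepsilon>0$,
$$\mathbb P_\mu\big(\|\lambda-\mu\|^2_{N(T)}\le(2-\varepsilon)\log T\big)\to0.$$

*Proof.* The log-likelihood ratio is $\frac12\|\lambda-\mu\|_N^2+\sum_a(\mu_a-\lambda_a)S_{a,N_a}$. On the stated event, the arms with $\lambda_a\ne\mu_a$ have $O(\log T)$ pulls, so the sum is $o(\log T)$ by the strong law. The probability is therefore at most
$$o(1)+\mathbb P_\mu(N_*<T/2)+T^{1-\varepsilon/4}\,\mathbb P_\lambda(N_*\ge T/2).$$
This tends to zero by Markov's inequality. ∎

*The best arm is learned.* Consistency, Markov's inequality and Borel–Cantelli at dyadic times give $N_*(t)/t\to1$ almost surely. Also $\sum_aN_a(\hat\mu_a-\mu_a)^2=o(t)$.

Fix $\varepsilon<\Delta_{\min}$ and consider the likelihood $\exp(-\frac12\sum_aN_a(\theta_a-\hat\mu_a)^2)$. On the cube $\|\theta-\mu\|_\infty\le\varepsilon/2$, which has positive prior mass, it is at least $e^{-\varepsilon^2t/8-o(t)}$. On $\{\theta_*<\mu_*-\varepsilon\}$ it is at most $e^{-\varepsilon^2t/2+o(t)}$. So the posterior probability $r_t$ of the latter set is almost surely summable.

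*A worse arm is not pulled more often.* Take $a,b$ in a category $m\geq2$ with $\mu_a>\mu_b$, and suppose $N_b\to\infty$. For all large $t$ with $N_b\ge N_a$,
$$N_b(z-\hat\mu_b)\ge N_a(z-\hat\mu_a)\qquad\text{for all }z\ge\mu_*-\varepsilon .$$
It suffices to check $z=\mu_*-\varepsilon$. There it follows from convergence of both empirical means if $N_a\to\infty$, and from divergence of the left side otherwise.

If $b$ is the best arm of $\theta\in\mathcal M_0$ and $\theta_*\ge\mu_*-\varepsilon$, then $\theta_b>\theta_a\ge\mu_*-\varepsilon$. Exchanging these two coordinates preserves the prior and makes $a$ best. With $z=(\theta_a+\theta_b)/2$, it multiplies the likelihood by
$$\exp\big((\theta_b-\theta_a)[N_b(z-\hat\mu_b)-N_a(z-\hat\mu_a)]\big)\ge1 .$$
So, for large $t$, the drift of $N_b-N_a$ is at most $r_t$ whenever $N_b\geq N_a$. Its martingale part is $o(N_a+N_b)$ by the two standard facts. Summing from the last time the difference was negative gives
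$$N_b-N_a\le o(N_a+N_b)+O(1).$$
This also holds if $N_b$ stays bounded.

*Conclusion.* Apply Lemma 2 to the alternatives of Section A.1. In probability, $N^1_k\Delta_{1,k}^2$ for $k\ge2$ and $\sum_kN^m_k\Delta_{m,k}^2$ for $m\geq2$ are at least $(2-o(1))\log T$. In particular, each category is pulled infinitely often.

Every limit point $w$ of the pull proportions in category $m\geq2$ is nonincreasing in the gap. Chebyshev's sum inequality, with weights $\Delta_{m,k}$, gives
$$\frac{\sum_kw_k\Delta_{m,k}}{\sum_kw_k\Delta_{m,k}^2}\ge\frac{\sum_k\Delta_{m,k}}{\sum_k\Delta_{m,k}^2}.$$
The claimed bound thus holds in probability, and hence in expectation since $R_T\ge0$. ∎

### A.3 First-order dominance: proof of Proposition 3.2

Write $\delta=\Delta_{2,1}<d=\Delta_{1,2}<D=\Delta_{2,2}$, and let $u,y,z$ be the respective allocations. By Lemma 1, program (1) minimizes $\delta u+dy+Dz$ subject to
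$$yd^2\ge2,\qquad zD^2\ge2,\qquad u\delta^2+\frac{yz}{y+z}(D-d)^2\ge2 .$$
It is convex and strictly feasible. The point where all three constraints are tight has $u>0$ and cost $\tilde c_\mu$. It is optimal exactly when its Lagrange multipliers are nonnegative.

The third multiplier is $1/\delta$. The other two have the signs of
$$d-\frac{d^4(D-d)^2}{\delta(d^2+D^2)^2}\qquad\text{and}\qquad D-\frac{D^4(D-d)^2}{\delta(d^2+D^2)^2}.$$
Since $d<D$, both are nonnegative exactly when (3) holds.

For $d=1$ and $D=2$, the point $(u,y,z)=(0,4,4)$ is feasible and costs $12$, while $\tilde c_\mu=3+8/(5\delta)$. ∎

## B Characterizations of the equilibria

### B.1 Strong dominance

Drop the index $m$, and let
$$P_k(v)=\mathbb P\big(k=\arg\max_lE_l/(v_l\Delta_l)\big).$$
This function is continuous for $v>0$. It depends only on the ratios $v_k/v_l$ and is nonincreasing in each of them.

Consider
$$\Psi(y)=\mathbb E\max_k(\log E_k-y_k)+\sum_ke^{y_k}/\Delta_k .$$
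It is strictly convex. It is coercive because its first term is at least $\mathbb E\log E_1-\min_ky_k$. With $w_k=e^{y_k}/\Delta_k$, we have $\partial_k\Psi=w_k-P_k(w)$. So (5) has exactly one positive solution, and its coordinates sum to one.

*Proof of Corollary 4.4.* The equality case follows from $w>0$.

Put $r_k=w_k\Delta_k$. If $\Delta_k<\Delta_l$, then $r_k<r_l$. Indeed, $r_k\ge r_l$ would give $w_k\le w_l$ by (5), and hence $r_k<r_l$. Using (5) again, $w_k\ge w_l$. Chebyshev's sum inequality now gives
$$\frac{\sum r_k}{\sum r_k\Delta_k}\le \frac K{\sum\Delta_k}\le \frac K{\Delta_K},$$
which proves the upper bound.

For the gaps $(1/K,\dots,1/K,1)$, uniqueness gives $w_1=\dots=w_{K-1}\ge1/K$. With $\rho=r_K/r_1$,
$$\frac\rho{K^2}\le w_K=\mathbb E\,e^{-\rho\max_{k<K}E_k}=\prod_{i=1}^{K-1}\frac i{i+\rho}.$$
If $\rho\ge2$, the product is at most $2/(K(K+1))$, a contradiction. Hence $\rho<2$, and
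$$\frac{\sum r_k}{\sum r_k\Delta_k}=\frac{K-1+\rho}{(K-1)/K+\rho}>\frac{K+1}3 .$$
Give category 1 gaps smaller than $1/K$, and take enough copies of this dominated category.

Finally, for $K=2$, equation (5) reads $w_1/w_2=r_2/r_1$. So $w_k\propto\Delta_k^{-1/2}$, which gives the stated formula. ∎

### B.2 First-order dominance

Fix the allocations of category 1 at $y_i=2/\Delta_{1,i}^2$. Let $x\in\mathbb R_+^K$ denote those of category 2, and let $G_j(x)$ be the right side of (2). Then
$$G_j(x)=\sum_lx_l\Delta_{2,l}^2-\max_{\sigma\text{ avoiding }j}\ \sum_{i=2}^Kb_{i\sigma(i)}(x_{\sigma(i)}),$$
where
$$b_{il}(u)=u\Delta_{2,l}^2-\frac{y_iu}{y_i+u}(\Delta_{2,l}-\Delta_{1,i})_+^2 .$$
Each $b_{il}$ vanishes at $0$ and is strictly increasing.

Think of $K-1$ tenants $i$ and $K$ rooms $l$, with benefits $b_{il}$. Then $G_j$ is minimal among the $G_l$ exactly when some best assignment leaves room $j$ empty. An equilibrium must allow every room to be left empty, as in rent division with a secretive roommate [6].

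**Lemma 3.** Let $\bar x\ge0$. Suppose that for each $j$ there is $0\le x^{(j)}\le\bar x$ with $x^{(j)}_j=\bar x_j$ and $G_j(x^{(j)})=\min_lG_l(x^{(j)})$. Then $x^{(j)}=\bar x$ for all $j$.

*Proof.* Say that $i$ *likes* $l$ if $l$ maximizes $b_{il}(\bar x_l)$. Let $\Gamma(V)$ be the set of tenants who like some room of $V$, and put $d(V)=|V|-|\Gamma(V)|$. The function $d$ is supermodular, and $d([K])=1$.

Fix $j$, write $x=x^{(j)}$, and let $\sigma$ be a best assignment at $x$ that avoids $j$. Let $V_j$ consist of $j$ and the rooms reachable from it by steps $l\to\sigma(i)$, where $i$ likes $l$.

Consider a shortest path $j=l_0,\dots,l_r$, with tenants $i_1,\dots,i_r$. Assume inductively that $x=\bar x$ on $l_0,\dots,l_{r-1}$. Moving each $i_s$ to $l_{s-1}$ gives another assignment, and
$$b_{i_sl_{s-1}}(x_{l_{s-1}})=b_{i_sl_{s-1}}(\bar x_{l_{s-1}})\ge b_{i_sl_s}(\bar x_{l_s})\ge b_{i_sl_s}(x_{l_s}).$$
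Optimality of $\sigma$ forces equality throughout. So $x_{l_r}=\bar x_{l_r}$, and $i_r$ likes $l_r$.

It follows that $x=\bar x$ on $V_j$, and that $\sigma$ maps $\Gamma(V_j)$ bijectively onto $V_j\setminus\{j\}$ along liked pairs. Thus $d(V_j)=1$. The moves above also show that $V_j\setminus\{l\}$ can be matched along liked pairs for every $l\in V_j$. Hence $d\le0$ on the proper subsets of $V_j$.

By supermodularity, $d(U\cup V_l)\ge d(U)+1$ whenever $V_l\not\subset U$. If $V_j\ne[K]$, adding other sets $V_l$ until $[K]$ is covered would give $d([K])\ge2$. Therefore $V_j=[K]$ and $x=\bar x$. ∎

## C Regret of Murphy sampling

### C.1 A moment bound

Fix $\varepsilon>0$. For an independent standard normal $Z$, set
$$q_{a,s}=\mathbb P\big(|S_{a,s}/s+Z/\sqrt s|<\varepsilon s^{-1/4}\ \big|\ S_{a,s}\big),\qquad W_a=\sup_s\frac1{q_{a,s}},\qquad W=\prod_aW_a .$$
Let $\tau_a$ be the last $s$ with $|S_{a,s}|\ge s^{3/4}$, or $0$ if there is none. Put $\tau=\max_a\tau_a$.

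**Lemma 4.** We have $\sum_s\mathbb E[1/q_{a,s}-1]<\infty$ and $\mathbb E[W(1+\tau)^2]<\infty$.

*Proof.* Let $z=S_{a,s}/\sqrt s$, $h=\varepsilon s^{1/4}$ and $q=q_{a,s}$, and let $\phi$ be the standard normal density.

If $|z|\le h/2$, then $q\ge\mathbb P(|Z|<h/2)$, so $1/q-1=O(e^{-h^2/8})$. If $|z|>h/2$, then $q\ge\frac h4\phi(|z|-h/4)$, so
$$\phi(z)/q\le\tfrac4he^{-3h|z|/16}\le\tfrac4\varepsilon e^{-h^2/16}e^{-\varepsilon|z|/16}.$$
Therefore $\sum_ss^p\,\mathbb E[(1+|z|)^p(1/q-1)]<\infty$ for every $p\geq0$.

Next, $\tau_a\le s+(2|S_{a,s}|)^{4/3}+\tau'$, where $\tau'$ is the last $u$ with $|S_{a,s+u}-S_{a,s}|\ge u^{3/4}/2$. The variable $\tau'$ is independent of $z$. By Gaussian tail bounds it has all moments, as does $\tau_a$. Since $W_a\le1+\sum_s(1/q_{a,s}-1)$, we get $\mathbb E[W_a(1+\tau_a)^2]<\infty$. Independence across arms concludes. ∎

### C.2 Proof of Theorem 4.1

Let $Q_t=\bigotimes_a\mathcal N(\hat\mu_a,1/N_a)$. Take $\varepsilon<\Delta_{\min}/2$ so small that the cube $B=\{\|\theta-\mu\|_\infty\le\varepsilon\}$ lies in $\mathcal M$. Put $\kappa=\sup f/\inf_Bf$. For every Borel set $E$,
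$$\Pi_t(E)\le\kappa\,\frac{Q_t(E)}{\prod_aq_{a,N_a}}\,\Pi_t(B)\le\kappa WQ_t(E).\tag{6}$$

*Part 1.* We have $\Pi_t(B)\le\mathbb P(A_t=*\mid\mathcal F_t)$. Apply the first inequality of (6) to $E=\{|\theta_*-\mu_*|>\varepsilon\}$. Under the expectation, replace this conditional probability by $\mathbf 1\{A_t=*\}$. This gives
$$\mathbb E\sum_t\mathbf 1\{|\theta_*(t)-\mu_*|>\varepsilon\}\le\kappa\prod_{a\ne *}\mathbb EW_a\ \sum_s\mathbb E[1/q_{*,s}-1]<\infty.\tag{7}$$
The number of pulls of $a$ made while $\hat\mu_a>\mu_a+\varepsilon$ also has finite mean. Every remaining pull of $a$ requires $\theta_a-\hat\mu_a\ge\Delta_a-2\varepsilon$. By (6), this has conditional probability at most $\kappa We^{-N_a(\Delta_a-2\varepsilon)^2/2}$. Summing over $t\le T$ yields
$$\sup_T\ \mathbb E\Big(N_a(T)-\frac{2\log T}{(\Delta_a-2\varepsilon)^2}\Big)_+<\infty ,$$
which proves uniform integrability.

The same probabilities are summable over the rounds with $N_a\ge2(1+\varepsilon)\log t/(\Delta_a-2\varepsilon)^2$. Lévy's lemma and $\varepsilon\to0$ give the almost sure bound. By the strong law, it follows that
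$$\|\hat\mu-\mu\|^2_{N(t)}=o(\log t)\quad\text{almost surely}.\tag{8}$$

*Part 2, upper bound.* Suppose $A_t=a$ and $|\theta_*-\mu_*|\le\varepsilon$. Shifting $\theta$ by $\mu_*-\theta_*$ gives a point of $\Lambda_a$. By Part 1 and (8),
$$\|\theta-\hat\mu\|_N\ge\sqrt{2I_a(N)}-(O(\varepsilon)+o(1))\sqrt{\log t}.$$
Fix $\delta>0$. If $I_a(N)\ge(1+\delta)\log t$, with $\varepsilon$ small and $t$ large, this forces $\|\theta-\hat\mu\|_N^2\ge(2+\delta)\log t$. Under $Q_t$ the left side is $\chi^2_{n-1}$, so the probabilities are summable by (6). With (7), only finitely many pulls of $a$ have $I_a(N)\ge(1+\delta)\log t$.

*Part 2, lower bound.* We may assume $\Lambda_a\ne\emptyset$. The hypotheses imply that the points of $\Lambda_a$ interior to $\mathcal M$ are dense in $\Lambda_a$. The vector $N(t)/\log t$ eventually stays in a fixed compact set. On that set, finitely many such points $\lambda$ attain $I_a$ within $\delta$, by continuity.

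A small cube around each such $\lambda$ lies in $\mathcal M$ and has best arm $a$. Under $Q_t$, its side in coordinate $*$ has mass bounded away from zero, by Lemma 4. Bound the other Gaussian densities from below and use (8). For a small enough cube and large $t$, its mass is at least $\exp(-\frac12\|\lambda-\mu\|_N^2-\delta\log t)$.

Since $\Pi_t(E)\ge Q_t(E)\inf_Ef/\sup f$ for $E\subset\mathcal M$, we obtain eventually
$$\mathbb P(A_t=a\mid\mathcal F_t)\ge t^{-3\delta}e^{-I_a(N(t))}.$$
If $I_a(N(t))\le(1-4\delta)\log t$, monotonicity shows that these probabilities sum to at least $t^\delta/3$ over $[t/2,t)$. By Lévy's lemma and $N_a=O(\log t)$, this happens only finitely often. ∎

### C.3 Group-sparse dominance: proof of Theorem 4.2

A pull outside category 1 requires $\theta_*\le0<\mu_*$. By (7), the number of such pulls has finite mean. Theorem 4.1(1) then gives $\limsup\mathbb ER_T/\log T\le c_{\rm in}$.

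Raising one arm of category 1 above $\mu_*$ gives another strict instance, where the regret is also logarithmic. So Lemma 2 gives the matching lower bound. ∎

### C.4 Strong dominance: proof of Theorem 4.3

Existence and uniqueness of $w^m$ were shown in Section B.1. Theorem 4.1(2) and Lemma 1 give, almost surely,
$$N^1_k(t)\Delta_{1,k}^2\sim2\log t\quad(k\ge2),\qquad\sum_kN^m_k(t)\Delta_{m,k}^2\sim2\log t\quad(m\ge2).\tag{9}$$
Indeed, each quantity increases only when one of its arms is pulled. Fix $m\geq2$ and drop it from the notation. By (9) and uniform integrability, it remains to show that the proportions inside this category converge to $w$.

*The threshold converges.* Let $h$ be the largest sampled mean outside the category. By (7), $h\ge\mu_*-\varepsilon$ eventually. If the category is chosen and $h>\mu_*+\varepsilon$, then
$$\|\theta-\mu\|_N^2\ge(1+\varepsilon/\Delta_{\max})^2\sum_kN_k\Delta_k^2.$$
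By (6), (8) and (9), this event has summable conditional probability. So $h\to\mu_*$ along the pulls of the category.

*The overshoots are exponential.* Index these pulls by $j$. Condition on the past, on the choice of the category, and on the sampled means outside it. The coordinates $\theta_k$ are then independent and restricted to $[h,\infty)$. The variable $v=N_k\Delta_k(\theta_k-h)$ has density proportional to
$$f_k\Big(h+\frac v{N_k\Delta_k}\Big)\exp\Big(-v\,\frac{h-\hat\mu_k}{\Delta_k}-\frac{v^2}{2N_k\Delta_k^2}\Big),\qquad v\geq0 .$$
If $N_k\to\infty$, this law tends to the standard exponential in total variation, by dominated convergence.

Every count does diverge. An arm with a bounded count exceeds $\mu_*+1$ with conditional probability bounded below, while arms with diverging counts concentrate at $\mu_*$. By Lévy's lemma, some arm with a bounded count would be pulled infinitely often, which is absurd.

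So the $j$-th pull goes to $k$ with conditional probability $P_k(N(j))+o(1)$. The martingale strong law gives
$$N_k(j)=\sum_{i<j}P_k(N(i))+o(j).\tag{10}$$

*The proportions converge.* By Arzelà–Ascoli, the paths $s\mapsto N(\lceil s\ell\rceil)/\ell$ have locally uniform subsequential limits as $\ell\to\infty$. Any limit $X$ is Lipschitz, with $X\geq0$ and $\sum_kX_k(s)=s$.

Let $U=\max_kX_k/w_k$, and let $k$ attain this maximum at some $s>0$. Given $\eta>0$, for large $\ell$ and $i/\ell$ near $s$ we have
$$N_k(i)/N_l(i)\ge(1-\eta)w_k/w_l\qquad\text{for all }l.$$
Monotonicity and continuity of $P_k$, together with (10), give $X_k'(s)\le P_k(w)=w_k$ wherever the derivative exists. Hence $U'\le1$ almost everywhere, and $X_k(s)\le w_ks$ for all $k$. Summing over $k$ forces equality. Thus $N(j)/j\to w$. ∎

### C.5 First-order dominance: proof of Theorem 4.5

As in (9), $N^1_i(t)/\log t\to y_i$. Let $\bar x_j=\limsup N^2_j(t)/\log t$, which is finite. By Theorem 4.1(2), every limit point $x$ of $N^2(t)/\log t$ satisfies $x\le\bar x$ and $G_l(x)\ge2$ for all $l$.

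If arm $j$ is pulled infinitely often, its limsup is attained along its own pull times. A limit point $x^{(j)}$ along a suitable subsequence of these times has $x^{(j)}_j=\bar x_j$ and $G_j(x^{(j)})=2$, which is minimal.

If arm $j$ is pulled finitely often, take any limit point as $x^{(j)}$. Room $j$ then offers no benefit and can be left empty, so $G_j$ is again minimal.

Lemma 3 gives $x^{(j)}=\bar x$ for all $j$, so all the $G_l(\bar x)$ are equal. Since $G_l(0)=0$, some arm is pulled infinitely often, and the common value is $2$.

Each $G_l$ is nondecreasing, and strictly increasing in $x_l$. Hence the conditions $x\le\bar x$ and $G_l(x)\ge2$ for all $l$ force $x=\bar x$. This proves almost sure convergence to a solution.

If $x$ and $x'$ are two solutions, Lemma 3 shows that their coordinatewise maximum is one of them. Strict monotonicity then gives $x=x'$. Uniform integrability gives convergence in $L^1$. ∎

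## D Regret of Pólya–Murphy sampling

We prove Theorem 4.6. Write $c=c_\mu$, and use Lemma 4 with its parameter equal to $2$. Alarms of square index are called *forced*, and the others *urn alarms*. An arm is *accurate* if $|\hat\mu_a-\mu_a|<N_a^{-1/4}$.

### D.1 Wrong leaders

Any $n$ forced pulls increase the smallest count by at least one. So after $j-1$ alarms, every count is at least $\sqrt j/n$. Let $j_0$ be a large constant multiple of $(1+\tau)^2$. After $j_0-1$ alarms, all arms are accurate and $L=*$ forever.

Let $F$ be the number of rounds with $L\ne *$ and no alarm. At most $n\tau$ of them have an inaccurate leader, since each such round pulls it.

If $L\ne *$ is accurate, then $\lambda=\mu$ raises an alarm with conditional probability at least $\prod_{a\ne L}q_{a,N_a}$. This quantity is $\mathcal F_t$-measurable and at least $1/W$. Weighting the alarms by its inverse gives
$$\mathbb EF\le n\,\mathbb E\tau+\mathbb E[Wj_0]<\infty.$$

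Let $N^{(j)}$ be the suboptimal counts just before the $j$-th alarm, and let $C_j=\langle\Delta,N^{(j)}\rangle$. Counting pulls gives
$$C_j\le\Delta_{\max}(n+F+j),\qquad C_j\ge\Delta_{\min}\,j/4\quad\text{for }j\ge4j_0.\tag{11}$$

At an alarm $j\ge j_0$, the witness $\lambda$ satisfies
$$|\lambda_a-\mu_a|\le|Z_a|/\sqrt{N_a}+3(n/\sqrt j)^{1/4}\quad\text{for all }a,\qquad Z_*=0.\tag{12}$$
If $\Lambda=\emptyset$, regularity at $x=0$ says that no alternative has $\lambda_*$ close to $\mu_*$. There are then at most $j_0+O(1)$ alarms, and the expected regret is bounded. From now on $\Lambda\ne\emptyset$, so $0<c<\infty$.

### D.2 The perturbation at an alarm

Let $\mathcal S=\{x\ge0:\langle\Delta,x\rangle=1\}$. The maximum of $I$ on $\mathcal S$ is $1/c$, and we call its maximizers *optimal*. By regularity and Dini's theorem, $I^\varepsilon\to I$ uniformly on $\mathcal S$. So (12) and the triangle inequality give
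$$\sum_{a\neq *}x_aZ_a^2/N_a\ge2I(x)-o(1)\qquad\text{for all }x\in\mathcal S.\tag{13}$$
Here and below, $o(1)$ is bounded by a deterministic function of $j$ that tends to zero.

We also need an upper bound on the Euclidean norm $|Z|$. Suppose all arms are accurate and $L=*$. A given $\lambda\in\Lambda$ raises an alarm as soon as
$$|Z_a-\sqrt{N_a}(\lambda_a-\mu_a)|\le1\qquad\text{for all }a\ne *.$$
Since $\mathbb P(|Z_a-v|\le1)\ge e^{-v^2/2}/2$, an alarm has conditional probability at least $2^{-n}e^{-I(N)}$. The $\chi^2$ tail bound then gives, for each $\varepsilon\in(0,1)$,
$$\mathbb P\big(|Z|^2>2(1+\varepsilon)I(N)\ \big|\ \mathcal F_t,\text{ alarm}\big)=O(e^{-\varepsilon I(N)/2}).$$
Moreover, $I(N^{(j)})\ge\Delta_{\min}^2\sqrt j/(2n)$. So the last index $j\geq j_0$ at which this event occurs has finite mean.

Define
$$\gamma_j=\frac{C_j}{c\,I(N^{(j)})}\ge1,\qquad g_j=\frac{2C_j}{c\,|Z|^2}.$$
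The number $\gamma_j$ measures the inefficiency of the current allocation. Combine the last bound with (13) at $x=N^{(j)}/C_j$. There is an integrable $j_1\ge4j_0$, depending on $\varepsilon$, such that
$$\frac1{\gamma_j}-\varepsilon\le\frac1{g_j}\le\frac{1+\varepsilon}{\gamma_j}\qquad\text{for all alarms }j\ge j_1.\tag{14}$$
Below we enlarge $j_1$ by a deterministic constant when needed.

### D.3 A Lyapunov function

For an optimal $x$, let
$$D_j=\sum_{a\ne *}x_a\Delta_a\log\frac{x_aC_j}{N^{(j)}_a}.$$
This is the relative entropy between the optimal and the current shares of regret. Hence $0\le D_j\le\log(C_j/\Delta_{\min})$.

At an urn alarm $j\geq j_1$ that pulls $A$, all counts are large, so
$$D_{j+1}-D_j\le\frac{\Delta_A}{C_j}-(1-\varepsilon)\frac{x_A\Delta_A}{N_A}.$$
Let $p_a$ be the urn probabilities. The mean of the right side under $p$ is $e_j=u_j-(1-\varepsilon)v_j$, where
$$u_j=\sum_a\frac{p_a\Delta_a}{C_j},\qquad v_j=\sum_a\frac{p_ax_a\Delta_a}{N_a}.$$
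Up to factors $1+o(1)$, the products $p_a\Delta_a$ are proportional to $Z_a^2$. So (13) gives the key inequality
$$\frac{v_j}{u_j}=(1+o(1))\,\frac{C_j\sum_ax_aZ_a^2/N_a}{|Z|^2}\ge(1-\varepsilon)g_j .$$
Also $g_ju_j\ge2\Delta_{\min}/(c|Z|^2)$. If $\gamma_j>1+b$ with $12\varepsilon\le b\le1$, then (14) gives $(1-\varepsilon)^2-1/g_j\ge b/4$. Therefore
$$\gamma_j>1+b\quad\Longrightarrow\quad e_j\le-\frac{b\,\Delta_{\min}}{2c\,|Z|^2}.\tag{15}$$

To control the fluctuations, consider the following sums over all urn alarms:
$$\sum\frac{\mathbf 1\{A=a\}-p_a}{N_a},\qquad\sum\frac{\Delta_A-\sum_ap_a\Delta_a}{C_j}.$$
They are martingales. They are bounded in $L^2$, because $\sum\mathbf 1\{A=a\}/N_a^2$ and $\sum\Delta_A^2/C_j^2$ are bounded by deterministic constants. The fluctuation in our bound on $D$ is a linear combination of them, with coefficients at most one in absolute value.

By (11), a forced alarm increases $D$ by at most $\Delta_{\max}/C_j=O(1/j)$, which is summable over squares. The same bound applies to any single step. Consequently, for $j_1\le i\le j$ and all optimal $x$ simultaneously,
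$$0\le D_j\le D_i+\sum_{\substack{i<l<j\\ l\text{ urn}}}e_l+\xi_i .\tag{16}$$
Here $\xi_i\geq0$, $\xi_i\to0$ almost surely, and $\sup_i\xi_i\in L^2$ by Doob's inequality.

### D.4 Conclusion

Fix $\beta\in(0,1)$. There is $\delta\in(0,\beta)$ such that $\gamma_j\le1+\delta$ implies $D_j\le\beta^2$ for some optimal $x$. Indeed, any sequence in $\mathcal S$ along which $I\to1/c$ has a subsequence converging to an optimal point. The relative entropy from that point then tends to zero. Take $\varepsilon=\delta/12$, and put
$$Y_T=\max_{t\le T}|Z(t)|^2,\qquad H=\Delta_{\max}(n+F+j_1)\in L^1 .$$
Gaussian tail bounds give $\limsup Y_T/\log T\le2$ almost surely, and $\sup_{T>n}Y_T/\log T\in L^2$.

Let $j$ be the number of alarms up to time $T$. If $j<j_1$, then $R_T\le H$. Otherwise, let $i$ be the last index in $[j_1,j]$ with $\gamma_i\le1+\delta$, and let $i'$ be the last with $\gamma_{i'}\le1+\beta$. Set either index to $j_1$ if it does not exist. Then $i\le i'$.

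By (14), $\gamma_{i'}\le1+\beta$ implies $g_{i'}\le1+2\beta$. So in all cases
$$C_{i'}\le H+(1+2\beta)\,cY_T/2.$$

If $\gamma_i\le1+\delta$, choose the optimal $x$ so that $D_i\le\beta^2$. Otherwise $i=j_1$, and any optimal $x$ gives $D_i\le\log(H/\Delta_{\min})$.

By (15), every term $e_l$ in (16) is negative, and those with $l>i'$ are at most $-\beta\Delta_{\min}/(2cY_T)$. This bounds the number of urn alarms between $i'$ and $j$. By (11), the forced alarms number at most $2\sqrt{R_T/\Delta_{\min}}$. Altogether,
$$R_T\le H+\frac{cY_T}2\Big(1+2\beta+\frac{4\Delta_{\max}}{\Delta_{\min}}\cdot\frac{D_i+\xi_i}\beta\Big)+2\Delta_{\max}\Big(1+\sqrt{R_T/\Delta_{\min}}\Big).\tag{17}$$

If there are finitely many alarms, $R_T$ stays bounded. Otherwise $\gamma_l\le1+\delta$ infinitely often. To see this, note that $|Z|^2\le4C_l/c=O(l)$ by (11) and (14). If $\gamma_l>1+\delta$ held for all large $l$, then (15) would send the right side of (16) to $-\infty$.

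So $i\to\infty$ with $T$. Thus $\xi_i\to0$, and eventually $D_i\le\beta^2$. Inequality (17) gives
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c\,\Big(1+2\beta+4\beta\frac{\Delta_{\max}}{\Delta_{\min}}\Big)\quad\text{almost surely}.$$
Letting $\beta\to0$ proves the almost sure statement.

For the expectation, fix $\beta=1/2$ in (17) and absorb the square root into the left side. This gives
$$\sup_{T>n}\frac{R_T}{\log T}\le\text{const}\cdot\Big(1+H+\Big(1+\log\frac H{\Delta_{\min}}+\sup_i\xi_i\Big)\sup_{T>n}\frac{Y_T}{\log T}\Big).$$
The right side is integrable by Cauchy–Schwarz. The reverse Fatou lemma yields $\limsup\mathbb ER_T/\log T\le c$. ∎
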